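\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\def\R{\mathbb R}\def\P{\mathbb P}\def\E{\mathbb E}\def\N{\mathcal N}
\def\cB{\mathcal B}\def\cC{\mathcal C}\def\cE{\mathcal E}\def\cF{\mathcal F}\def\cG{\mathcal G}
\def\eps{\varepsilon}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\spa}{span}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Randomly Initialized Approximate Message Passing\\ for Phase Retrieval over Superpolynomial Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
State evolution assigns to each denoiser a sampling ratio below which randomly initialized approximate message passing (AMP) should fail at phase retrieval. If the denoiser is nonlinear, Bolthausen's condition is violated in this regime and the iterates keep moving. A long run might therefore find the signal. Existing analyses cannot exclude this, because Gaussian conditioning exhausts the sensing matrix within $O(n)$ iterations. We prove that, for every smooth odd nonlinear denoiser with bounded derivatives and every sampling ratio below its threshold, AMP follows state evolution and stays uncorrelated with the signal for $\exp(n^{1/21})$ iterations. The iteration is chaotic throughout, with Lyapunov exponent equal to half the logarithm of Bolthausen's constant. No noise is added to the algorithm. The proof shows that the chaos keeps converting fine digits of the random initialization into fresh Gaussian directions.
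\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

We observe
\[
y_i=(X\theta^\star)_i^2,\qquad i=1,\ldots,n,
\]
where $X\in\R^{n\times d}$ has independent $\N(0,1/d)$ entries, $\theta^\star$ is an unknown vector of Euclidean length $\sqrt d$, and $\delta=n/d$ is fixed. For a uniformly distributed signal, the threshold for weak recovery is $\delta=1/2$ \cite{MM19}.

Chen, Shen and Xu \cite{CSX26} proved that approximate message passing (AMP) attains this threshold from a random start in $O(\log n)$ iterations. In both $\R^d$ and $\R^n$, write $\ip{a,a'}=a^\top a'/d$, $\|a\|^2=\ip{a,a}$ and $\ip a=\ip{a,\mathbf 1}$. Their iteration starts from $v^0\sim\N(0,I_d)$ and $w^{-1}=0$, and reads
\begin{equation}\label{eq:amp}
u^t=Xv^t-w^{t-1},\qquad w^t=\frac{h(u^t,y)}{\|h(u^t,y)\|},\qquad v^{t+1}=X^\top w^t-c_tv^t,\qquad c_t=\frac{\ip{h'(u^t,y)}}{\|h(u^t,y)\|}.
\end{equation}
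The denoiser $h$ acts entrywise, and primes denote derivatives in its first argument.

In \cite{CSX26}, $h$ is the Bayes-optimal denoiser, retuned at every step. It is asymptotically linear in $u$ while the overlap is small. Suppose instead that $h$ is one fixed nonlinear function, odd in $u$. State evolution then predicts a larger threshold $\delta_h>1/2$. Also, Bolthausen's constant $\cB$, which drives the error recursion of \cite{CSX26}, exceeds one at the uninformative state. Below $\delta_h$, the algorithm is thus predicted to wander chaotically, on data from which the signal may be easy to recover. This leads to the following question.
\begin{quote}
\emph{Can randomly initialized AMP beat its own state-evolution threshold by running for longer, say for $n^{10}$ iterations?}
\end{quote}
An argument based on limited access to the data cannot settle this, since $d$ matrix--vector products may determine $X$. We show that the answer is no. The precise statement is Theorem~\ref{thm:main}.

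\begin{theorem}[Informal]
Let $h$ be smooth, odd and nonlinear, and let $\delta<\delta_h$. With high probability, the following hold up to time $\exp(n^{1/21})$.
\begin{itemize}
\item (State evolution) The entries of $u^t$ look like standard Gaussians independent of $X\theta^\star$.
\item (No recovery) The correlation between $v^t$ and $\theta^\star$ is $o(1)$.
\item (Chaos) The sensitivity to $v^0$ grows by a factor $\sqrt\cB+o(1)$ per iteration.
\end{itemize}
\end{theorem}

The proof studies a window of about $2L$ iterations, with $L=\lfloor n^{1/20}\rfloor$, placed anywhere on the time axis. We vary $k=L^4$ coordinates of $v^0$ so slightly that, at the start of the window, the states form an almost flat $k$-dimensional disc of radius $\cB^{-L/2}$. We then restart Gaussian conditioning from a discretized copy of this disc. The \emph{innovation} of a vector is its distance from the span of the vectors already multiplied by the matrix. The window has three phases.
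\begin{itemize}
\item {\em Phase I: Creation of innovation.} The denoiser bends the disc, and its cubic Taylor terms occupy about $k^3$ new directions. Nearly every point acquires an innovation that is tiny, but exponentially larger than the approximation error.
\item {\em Phase II: Exponential growth.} The innovation is multiplied by about $\sqrt\cB$ at each step, until it makes up almost the whole iterate.
\item {\em Phase III: State evolution.} The predictable part of the iterate now follows a linear recursion in which $h'$ is averaged over the innovation. This recursion contracts when $\delta<\delta_h$, although $\cB>1$.
\end{itemize}

\noindent\textbf{Further related work.}
\begin{itemize}
\item {\em Horizons of state evolution.} The fixed-time theory is due to \cite{Bol14,BM11}. General finite-sample results cover $o(\log n/\log\log n)$ iterations \cite{RV18} and $o(\log n)$ iterations \cite{Ree25}. The closest results are those of Li and Wei \cite{LW22,LW24}, who reach $n/\mathrm{polylog}(n)$ iterations in spiked and linear models, and of \cite{CSX26}, who reach $n^{1/3}/\mathrm{polylog}(n)$ in phase retrieval. These long horizons rely on a contracting error recursion. Control for all times is known in settings where AMP converges locally \cite{CFM23}. Here the iteration is expanding, and the horizon exceeds every power of $n$.
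\item {\em Lower bounds and chaos.} The lower bounds of \cite{CMW20,MW24} cover general first-order methods for a bounded number of iterations. The mean-field description of chaos in random networks goes back to \cite{SCS88}.
\item {\em Borrowed techniques.} We use Gaussian conditioning in the constructive form of \cite{Lu21,LW22,CSX26}. Small expanding discs with controlled curvature are standard in hyperbolic dynamics \cite{HPS77,Dol04}. Paying for data-dependent advice by solving many instances is familiar in cryptography \cite{CGLQ20}. The determinant identity in Section~\ref{sec:I} is the one behind the elliptical potential lemma \cite{APS11}.
\end{itemize}

\noindent\textbf{Paper organization.} Section~\ref{sec:main} states the result. Section~\ref{sec:cond} analyzes one run of AMP after part of the matrix has been revealed. Section~\ref{sec:proof} proves the theorem. The appendices prove the supporting lemmas.

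\medskip
\noindent\textbf{Notation.} Unit vectors, adjoints and Hilbert--Schmidt norms in $\R^d$ and $\R^n$ refer to $\ip{\cdot,\cdot}$, so $\|\theta^\star\|=1$. On $\R^k$ and its tensor powers, $|\cdot|$ is the Euclidean norm. For a set, $|\cdot|$ is its volume or cardinality. We write $\eta=X\theta^\star$, $\circ$ for the entrywise product, and $P_S,P_S^\perp$ for orthogonal projections. The variables $G,Z$ are independent standard Gaussians, and $Y=G^2$. Constants $c,C>0$ do not depend on $n$ or on time, and $n$ is large.

\section{Main result}\label{sec:main}

\subsection{AMP and state evolution}

\begin{assumption}\label{ass}
The function $h:\R\times[0,\infty)\to\R$ is odd in $u$. The derivatives $\partial_u^jh$ are jointly continuous for $0\le j\le5$ and bounded for $1\le j\le5$. For some $y$, the function $h(\cdot,y)$ is not linear.
\end{assumption}

Rescaling $h$ does not affect \eqref{eq:amp}, so we assume $\delta\,\E h(Z,Y)^2=1$. The state evolution of the overlap $\ip{v^t,\theta^\star}$ is
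\[
\rho_{t+1}=\sqrt\delta\;\frac{\E[(G-\rho_tZ)\,h(\rho_tG+Z,Y)]}{\sqrt{\E h(\rho_tG+Z,Y)^2}}.
\]
Let $\kappa(y)=\E h'(Z,y)$. The derivative of this map at its fixed point $0$ is $\chi=\delta\,\E[\kappa(Y)(Y-1)]$, and $\chi^2=\delta/\delta_h$. Here the threshold $\delta_h$ and Bolthausen's constant are
\[
\delta_h=\frac{\E h(Z,Y)^2}{(\E[\kappa(Y)(Y-1)])^2},\qquad \cB=\frac{\E h'(Z,Y)^2}{\E h(Z,Y)^2}.
\]
Let $\pi_j$ be the fraction of $\E h^2$ carried by the $j$th Hermite component in $Z$. Only odd $j$ contribute, and $\pi_1=\delta\,\E\kappa(Y)^2<1$. Hence $\cB=\sum_jj\pi_j>1$. Cauchy--Schwarz gives $\delta_h\ge1/(2\pi_1)>1/2$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and fix $0<\delta<\delta_h$ and $\eps>0$. With probability tending to one, the iteration \eqref{eq:amp} satisfies the following simultaneously for all $0\le t\le\exp(n^{1/21})$.
\begin{itemize}
\item \textnormal{\textbf{State evolution.}} $\big|\|v^t\|-1\big|\le\eps$ and $W_2\big(\frac1n\sum_i\delta_{(u_i^t,\eta_i)},\N(0,I_2)\big)\le\eps$.
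\item \textnormal{\textbf{No recovery.}} $|\ip{v^t,\theta^\star}|\le\eps$.
\item \textnormal{\textbf{Chaos.}} If $t\ge\log^3n$, then
\[
\Big|\frac1t\log\Big\|\frac{\partial(v^t,w^{t-1})}{\partial v^0}\Big\|_{\rm op}-\frac12\log\cB\Big|\le\eps.
\]
\end{itemize}
\end{theorem}

We give two examples.
\begin{itemize}
\item {\em A frozen Bayes denoiser.} Take $h=(1+\mu^2)\sqrt{\bar y}\tanh(\mu u\sqrt{\bar y})-\mu u$, where $\mu>0$ is fixed and $\bar y$ is $y$ truncated at a fixed positive level. For $1/2<\delta<\delta_h$, the retuned algorithm of \cite{CSX26} achieves weak recovery in $O(\log n)$ steps. The frozen algorithm fails for $\exp(n^{1/21})$ steps.
\item {\em An explicit threshold.} For $h=-e^{-y/2}\sin u$, Gaussian integration gives $\cB=\coth1$ and $\delta_h=8\sinh(1)/\sqrt3\approx5.43$.
\end{itemize}

\subsection{Restarting Gaussian conditioning}

Two obstacles shape the proof.

\medskip\noindent\textbf{The disc depends on the matrix.} There are $e^{O(nkL)}$ discretized discs, while one run fails with probability $e^{-cn}$. A direct union bound is therefore useless. We instead show that no disc contains $CkL$ failing runs, each having innovation relative to the earlier ones. All failing points then lie near one subspace. Since this subspace cannot absorb the cubic terms of the disc, the failing points lie near a cubic hypersurface.

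\medskip\noindent\textbf{The past might predict the future.} An almost degenerate linear combination of past iterates could equal a future iterate. We prevent this by answering the early products with a little noise. This noise is a device of the proof, and it is no larger than the error made in flattening the disc.

\subsection{Further discussion}

Several questions remain open.
\begin{itemize}
\item (\textit{The true horizon}) The exponent $1/21$ is not optimized. We expect that the theorem holds up to time $e^{cn}$, but our argument does not reach this.
\item (\textit{Other regimes}) We do not treat $\delta\ge\delta_h$, or chaotic states with nonzero overlap.
\end{itemize}

\section{Conditional analysis of AMP}\label{sec:cond}

The results of this section are proved in Appendix~\ref{app:A}. Put
\[
b=\sqrt\cB,\qquad\lambda=b^{1-\iota},\qquad\Lambda=b^{1+\iota},\qquad L=\lfloor n^{1/20}\rfloor,\qquad k=L^4,
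\]
where $\iota>0$ is below a small absolute constant and $\iota\log b<\eps/2$.

A \emph{state} is a pair $x=(v,w_-)\in\R^d\times\R^n$, with $\|x\|^2=\|v\|^2+\|w_-\|^2$ and $u=Xv-w_-$. With $x^t=(v^t,w^{t-1})$, we write \eqref{eq:amp} as $x^{t+1}=\Phi(x^t)$. A state is \emph{$\eps$-typical} if $\|w_-\|\le1+\eps$ and it satisfies the first two conclusions of Theorem~\ref{thm:main}. When $\|X\|_{\rm op}\le C$ and $\eps$ is small, we have
\begin{equation}\label{eq:smooth}
\|D\Phi\|\le C,\qquad\|D^j\Phi\|\le n^C\quad(2\le j\le4)
\end{equation}
within a fixed distance of the typical states, because $\|h(u,y)\|\ge1/2$ there. Undefined quantities are set to zero.

For a tangent vector $e=(\dot v,\dot w_-)$, put $\dot u=X\dot v-\dot w_-$. With $\nu(y)=\Var h'(Z,y)$, define
\[
S(e)=\frac1d\sum_i\nu(y_i)|\dot u_i|,\qquad\cC(a)=\{e:S(e)\ge a\|e\|\},\qquad a_0=\frac\delta8\,\E|Z|\,\E\nu(Y)>0.
\]
We also write $\kappa,\nu$ for the vectors $\kappa(y),\nu(y)$, and we drop the argument $y$ of $h$.

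\subsection{The linearized recursion}

For $D\in\R^n$ and $c\in\R$, define the linear map
\[
\mathsf L_{D,c}(v,w_-)=(X^\top w-cv,\,w),\qquad w=D\circ(Xv-w_-).
\]
Call it \emph{admissible} if $\|D\|_\infty\le2\|h'\|_\infty$ and $\|D-\kappa\|+|c-\ip\kappa|\le\eps_*$. The next lemma is the only place where $\delta<\delta_h$ is used.

\begin{lemma}\label{lem:linear}
There are constants $\eps_*>0$ and $\ell_0$ such that, with probability tending to one, every product of $\ell_0$ admissible maps has operator norm at most $1/2$.
\end{lemma}

Let $\Omega$ be the event that this conclusion holds, that $\|X\|_{\rm op}\le2+\sqrt\delta$, and that the empirical law of $\eta$ is within $1/\log n$ of $\N(0,1)$ in $W_2$. Then $\P(\Omega)\to1$. On $\Omega$, a product of $j$ admissible maps has norm at most $C2^{-j/\ell_0}$.

\subsection{Explorations and fresh states}

An \emph{exploration} is a sequence of at most $n^{2/3}$ \emph{right queries} $q\mapsto Xq$ and \emph{left queries} $r\mapsto X^\top r$, beginning with $X\theta^\star$. Each query may depend on earlier answers and on auxiliary randomness independent of $X$. Let $Q$ and $R$ be the current spans of the right and left queries, and let $\cF$ be the current information. ``Known'' means $\cF$-measurable.

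Given $\cF$, the block $P_R^\perp XP_Q^\perp$ keeps its Gaussian law \cite{Bol14,BM11}. Thus, for known unit vectors $q\perp Q$ and $r\perp R$,
\begin{equation}\label{eq:query}
Xq=P_RXq+P_R^\perp g,\qquad X^\top r=P_QX^\top r+P_Q^\perp f.
\end{equation}
The first terms are known, and each of $g,f$ is a standard Gaussian vector independent of $\cF$. Their components in $R$ and $Q$ are drawn from the auxiliary randomness.

A statement holds \emph{with overwhelming probability} (w.o.p.) if it holds on $\Omega\cap\mathcal A$, where the event $\mathcal A$ has two properties. It is determined by a specified continuation of the exploration, and $\P(\mathcal A^c\mid\cF)\le e^{-cn}$ uniformly over the starting exploration.

A \emph{run} starts from a known state and computes its images under $\Phi$, possibly with some derivatives. In step $t$, it makes the following queries in order: $v^t$, the derivatives of $v^t$, $w^t$, and the derivatives of $w^t$.

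Consider the moment just before $w^{t-1}$ is queried. Write $w^{t-1}=\bar w+\tau r$, where $\bar w\in R$, $r\perp R$ is a unit vector and $\tau\ge0$. Put $s=P_Q^\perp X^\top r$. Then
\begin{equation}\label{eq:split}
x^t=\bar x+\tau(s,r),\qquad\bar x=(\bar v,\bar w)\text{ known},\qquad\tau^2=1-\|\bar w\|^2.
\end{equation}
We call $x^t$ \emph{$\eps_1$-fresh} if $\|\bar x\|\le\eps_1$.

\begin{lemma}\label{lem:growth}
For every $\eps_1>0$, the following holds for all small enough $\eps_0>0$. Consider a run of length at most $3L$, and let $\sigma=\dist(v^0,Q)$. W.o.p., $x^t$ is $\eps_1$-fresh for every $t\ge1$ such that $x^0,\ldots,x^t$ are $2\eps_0$-typical and either $\sigma\lambda^t\ge C$ or $\sigma\ge1-\eps_0$.
\end{lemma}

\begin{lemma}\label{lem:stable}
There is a constant $\ell$ such that the following hold if $\eps_1$ is small enough and $x^t$ is $\eps_1$-fresh. Each part uses $O(1)$ further queries.
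\begin{enumerate}
\item[(a)] For every $\eps_0>0$, there is a constant $\ell'$ such that $x^{t+\ell'}$ is $(\eps_0/2)$-typical w.o.p.
\item[(b)] Suppose the run carries a tangent vector $e^{j+1}=D\Phi(x^j)e^j$, started before time $t$. Then w.o.p.\ $\|e^{t+\ell}\|\le b^{(1+\iota/2)\ell}\|e^t\|$, and
\[
e^t\in\cC(a_0/2)\quad\Longrightarrow\quad e^{t+\ell}\in\cC(2a_0)\ \text{ and }\ \|e^{t+\ell}\|\ge2\lambda^\ell\|e^t\|.
\]
\end{enumerate}
\end{lemma}

\subsection{Families of runs}

Now let $z\mapsto x^0(z)$ be a known polynomial map on $\R^k$ of degree at most three, whose coefficients have norm at most $n$. Fix $z$ with $|z|\le3$, and let $\partial$ denote differentiation at $z$. For a symmetric $3$-tensor $\gamma$ on $\R^k$, put
\[
\|\gamma\|_t=\|(\partial x^t)^{\otimes3}\gamma\|_{\rm HS}.
\]
Let $\gamma^{(j)}$ be the $j$th slice of $\gamma$. By the chain rule, a run can carry $\partial^3x[\gamma]$ by carrying only the $2k+1$ vectors
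\begin{equation}\label{eq:carry}
\partial_jx,\quad\partial^2x[\gamma^{(j)}]\quad(1\le j\le k),\qquad\partial^3x[\gamma].
\end{equation}

\begin{lemma}\label{lem:cubic}
There is $c_3>0$ such that the following holds if $\eps_0,\eps_1$ are small enough. Consider a run that carries \eqref{eq:carry} and possibly other derivatives, and let $t<3L$. W.o.p., if $x^0,\ldots,x^{t+1}$ are $2\eps_0$-typical, $x^t$ is $\eps_1$-fresh, and the range of $\partial x^t$ lies in $\cC(a_0/2)$, then
\[
\dist(\partial^3w^{t+1}[\gamma],R)\ge4c_3\|\gamma\|_{t+1}-e^{-L}.
\]
Here $R$ is the left span at the end of step $t$.
\end{lemma}

We fix the constants in the order $\iota$, $(\eps_*,\ell_0)$, $\ell$, $\eps_1$, $\eps_0\le\eps$, $\ell'$, and put $L_1=\ell\lceil\log^2n\rceil$. For a run of length $N$, a \emph{check} is one of the following statements. All nets are deterministic and have mesh $e^{-L^2}$.
\begin{enumerate}
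\item[(C1)] The state $x^N$ is $(\eps_0/2)$-typical.
\item[(C2)] For a given coordinate vector $e^{N-L_1}$ and a given $1\le j<L_1/\ell$, the upper bound of Lemma~\ref{lem:stable}(b) holds at $t=N-j\ell$.
\item[(C3)] For a given $\zeta$ in a net of the unit sphere, the implication in Lemma~\ref{lem:stable}(b) holds for $e^t=\partial x^t\zeta$ at $t=N-\ell$.
\item[(C4)] For given tensors $(\gamma_s)_{N-L/10\le s\le N}$, each in a net of the unit ball: if $x^N$ is $2\eps_0$-typical and the range of $\partial x^{N-1}$ lies in $\cC(a_0/2)$, then
$\|\sum_s\partial^3w^s[\gamma_s]\|\ge4c_3\|\gamma_N\|_N-e^{-L}$.
\end{enumerate}
There are $\exp(O(k^3L^3))=e^{o(n)}$ checks.

\begin{proposition}\label{prop:run}
Suppose $L\le N\le3L$ and $\dist(v^0(z),Q)\lambda^N\ge e^{\sqrt L}$. For each check, there is a continuation with at most $CkL^2$ queries such that, w.o.p., the check holds if $x^0,\ldots,x^{N-1}$ are $2\eps_0$-typical.
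\end{proposition}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Preliminary results}

Fix a $k$-dimensional subspace orthogonal to $\theta^\star$. Let $\xi\sim\N(0,I_k)$ be the Euclidean coordinates of $v^0$ in this subspace. We freeze $X$ and the other coordinates of $v^0$, and regard $x^t$ as a function of $\xi$.

\begin{definition}
The point $\xi$ is \emph{good at time $t$} if the following hold.
\begin{enumerate}
\item[(G1)] The state $x^t$ is $\eps_0$-typical.
\item[(G2)] If $t\ge L_1$, then $\|D(\Phi^{L_1})(x^{t-L_1})\|\le\Lambda^{L_1}/2$.
\item[(G3)] For all $\zeta\in\R^k$, we have $\partial x^t\zeta\in\cC(a_0)$. Moreover, $\|\partial x^t\zeta\|$ is at least $\lambda^\ell\|\partial x^{t-\ell}\zeta\|$ if $t\ge\ell$, and at least $\|\partial x^0\zeta\|$ if $t<\ell$.
\item[(G4)] If $t\ge L$, then all symmetric tensors $(\gamma_s)_{t-L/10\le s\le t}$ satisfy
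\[
\Big\|\sum_s\partial^3w^s[\gamma_s]\Big\|^2+e^{-2\sqrt L}\sum_{s<t}\|\gamma_s\|_s^2\ge c_3^2\|\gamma_t\|_t^2.
\]
\end{enumerate}
Let $\cG_t$ be the set of $\xi$ with $|\xi|\le n^{1/4}$ that are good at times $0,\ldots,t$.
\end{definition}

Conditions (G1)--(G4) are invariant under affine changes of the parameter. By (G3) and \eqref{eq:smooth}, every $\xi\in\cG_t$ satisfies
\begin{equation}\label{eq:expand}
\|\partial x^s\zeta\|\ge c\lambda^{s-r}\|\partial x^r\zeta\|,\qquad0\le r\le s\le t.
\end{equation}
The theorem will follow from the next two propositions.

\begin{proposition}\label{prop:base}
We have $\P(\xi\in\cG_{3L})\to1$.
\end{proposition}

\begin{proposition}\label{prop:step}
On an event that is independent of $v^0$ and has probability tending to one,
\[
\P_\xi(\cG_t\setminus\cG_{t+1})\le b^{-L/4000}
\]
for all $t\ge3L$ and all values of the frozen coordinates.
\end{proposition}

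We work on $\Omega$. For $\xi_0\in\cG_t$ and $t_0\le t$, \emph{local coordinates at $(\xi_0,t_0)$} are affine coordinates $z$, centered at $\xi_0$, in which $\partial x^{t_0}(0)$ is $b^{-L}$ times an isometry. They exist by \eqref{eq:expand}. The next two lemmas are proved in Appendix~\ref{app:B}.

\begin{lemma}\label{lem:geom}
Put $\alpha_s=b^{-L}\lambda^{s-t_0}$ for $s\le t_0$, and $\alpha_s=b^{-L}\Lambda^{s-t_0}$ for $s\ge t_0$. In local coordinates,
\[
\|\partial^jx^s(z)\|\le e^{C\log^2n}\alpha_s^j
\]
for $1\le j\le4$, $|z|\le3$ and $s\le\min\{t+1,t_0+0.7L\}$. If $z$ corresponds to a point of $\cG_t$, the bound holds for all $s\le t+1$.
\end{lemma}

To prove Proposition~\ref{prop:step}, put
\[
L_2=L/1000,\qquad H=\lfloor2L-L_2/2\rfloor,\qquad t_0=t+1-H\ge L.
\]
Until the end of Section~\ref{sec:II}, \emph{time is counted from $t_0$}, so the time to be verified is $H$. Put $E_s=b^{s-2L}$. We write $A\lesssim B$ for $A\le b^{C\iota L}B$, with $C$ an absolute constant.

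\begin{lemma}\label{lem:compare}
Let $z$, with $|z|\le3$, correspond to a point of $\cG_t$. Suppose that approximations of $\partial^jx^{s_1}(z)$, $0\le j\le3$, have errors $\lesssim E_{s_1}$, where $s_1\ge0$. Propagate them by $\Phi$ and the chain rule, allowing new errors $\lesssim E_s$ at step $s$. Then for $s_1\le s\le H$, the error at order $j$ is $\lesssim E_s\max\{1,b^{s-L}\}^j$.
\end{lemma}

\subsection{Analysis of Phase I}\label{sec:I}

Let $\mathcal D$ be a deterministic $b^{-3L}$-net of the affine maps $z\mapsto x+Az$ with $\|x\|\le3$ and $\|A\|\le1$. We may take $\log|\mathcal D|\le CnkL$. Let $k_3=\binom{k+2}3$ and $k_1=\lceil k_3/2000\rceil$. There are $(1+o(1))k_3$ monomials of degree at most three.

For each element of $\mathcal D$, we define cubic polynomials $\hat x^s(z)$, starting from that element. For $s\le0.65L$, step $s$ is as follows.
\begin{enumerate}
\item Query the coefficients of $\hat v^s$ on the right. Compute the cubic Taylor polynomial $\hat w^s$, at $z=0$, of the corresponding vector $w$. Let $W_s$ be the matrix of its coefficients, and put
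\[
M_s=I+\sum_{r<s}E_r^{-2}W_rW_r^*,\qquad\Sigma_s=W_s^*M_s^{-1}W_s.
\]
\item If $\Sigma_s$ has at least $k_1$ eigenvalues above $E_s^2b^{4L_2}$, declare this the last step and put $s_*=s$.
\item Query the columns of $W_s$ on the left. Unless $s=s_*$, observe each answer only after $E_s$ times an independent standard Gaussian vector has been added to it. Use these answers to form the cubic Taylor polynomial $\hat x^{s+1}$ of $\Phi(\hat x^s)$.
\end{enumerate}
The procedure aborts if a coefficient has norm above $n$. It makes $O(k^3L)=o(n^{2/3})$ queries. We use the same noise vectors for all elements of $\mathcal D$. We work on the event that they all have norm at most two, whose probability tends to one.

\begin{lemma}\label{lem:stops}
Let $\xi_0\in\cG_t$, and start from the element of $\mathcal D$ nearest to $z\mapsto x^0(0)+\partial x^0(0)z$. Then the procedure reaches a last step $s_*\le0.65L$. For $|z|\le3$ and $0\le j\le3$,
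\begin{equation}\label{eq:approx}
\|\partial^j\hat x^{s_*+1}(z)-\partial^jx^{s_*+1}(z)\|\lesssim E_{s_*}.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:geom}, the derivatives of orders two and three omitted at time $0$ are $\lesssim E_0$. By Lemma~\ref{lem:compare} at $z=0$, all Taylor coefficients computed in step $s$ have errors $\lesssim E_s$. In particular, the procedure does not abort. The fourth derivative of $x^s$ is $\lesssim b^{4(s-L)}\le E_s$ for $s\le2L/3$. This proves \eqref{eq:approx}, provided $s_*$ exists.

Suppose it does not. Let $\mathcal I$ be the set of integers in $[0.6L,0.65L]$. Consider the map
\[
\mathsf Y:(\gamma_s)_{s\in\mathcal I}\mapsto\sum_{s\in\mathcal I}\partial^3w^s(0)[\gamma_s],
\]
with the norm $(\sum_s\|\gamma_s\|_s^2)^{1/2}$ on its domain. Lemma~\ref{lem:geom}, with local coordinates taken at time $s$, gives $\|\mathsf Y\|\le e^{C\log^2n}$. By (G4), each successive block Schur complement of $e^{-2\sqrt L}I+\mathsf Y^*\mathsf Y$ is at least $c_3^2I$. The determinant of this matrix is therefore at least $c_3^{2k_3|\mathcal I|}$. Since $\sqrt L\gg\log^2n$, at least half of the $k_3|\mathcal I|$ singular values of $\mathsf Y$ exceed $e^{-\sqrt L}$.

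For $s\in\mathcal I$, \eqref{eq:expand} gives
\[
\|\gamma\|_s/E_s\gtrsim b^{2s-L}|\gamma|\ge b^{0.2L}|\gamma|.
\]
The errors in $W_s/E_s$ are $\lesssim1$. Hence $[W_s/E_s]_{s\in\mathcal I}$ has at least $k_3|\mathcal I|/2$ singular values above $b^{0.1L}$. Since $\det M_{s+1}=\det M_s\cdot\det(I+\Sigma_s/E_s^2)$, we obtain
\[
\sum_{s\le0.65L}\log_b\det(I+\Sigma_s/E_s^2)\ge(0.005-o(1))k_3L^2.
\]
Some summand therefore exceeds $0.007k_3L$.

On the other hand, all eigenvalues of $I+\Sigma_s/E_s^2$ are at most $b^{5L}$, and fewer than $k_1$ exceed $1+b^{4L_2}$. Each summand is thus at most $(0.0025+0.004+o(1))k_3L$. This is a contradiction.
\end{proof}

Write $\hat x=(\hat v,\hat w_-)$ for $\hat x^{s_*+1}$, and $Q$ for the right span when the procedure ends. The coefficients of $\hat v$ have not yet been queried.

\begin{lemma}\label{lem:rank}
With probability tending to one, the following holds for every element of $\mathcal D$ for which $s_*$ exists. If $Q'\supset Q$ and $\dim Q'\le\dim Q+k_1/2$, then some coefficient of $\hat v$ has distance at least $cE_{s_*}b^{2L_2}$ from $Q'$.
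\end{lemma}

\begin{proof}
Condition on the observations made before the last left queries. The exact answers determine $XP_Q$, and the noisy answers have Gaussian likelihoods. In a Euclidean orthonormal basis of $Q^\perp$, the columns of $X$ are therefore conditionally independent Gaussians with covariance $M_{s_*}^{-1}/d$.

The Onsager term lies in $Q$. So the coefficient matrix of $P_Q^\perp\hat v$ is $V=P_Q^\perp X^\top W_{s_*}$, and it has independent Gaussian rows with covariance $\Sigma_{s_*}$. Choose a matrix $F$ with $k_1$ columns such that $F^\top\Sigma_{s_*}F=I$ and $\|F\|\le(E_{s_*}b^{2L_2})^{-1}$. After we project out the columns of its conditional mean, $VF$ is a standard Gaussian matrix with $k_1$ columns and $(1-o(1))d$ rows.

The Hilbert--Schmidt distance from this Gaussian matrix to the matrices of rank at most $k_1/2$ has median $(1+o(1))\sqrt{k_1/2}$. It is $d^{-1/2}$-Lipschitz in the entries. Hence it exceeds $\sqrt{k_1}/2$, except with probability $e^{-ck_1n}$. In that case,
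\[
\|P_{Q'}^\perp V\|_{\rm HS}\ge\tfrac12\sqrt{k_1}\,E_{s_*}b^{2L_2}
\]
for every allowed $Q'$. This proves the claim for one element, since $V$ has $O(k_1)$ columns. As $k_1\gg kL$, we can take a union bound over $\mathcal D$.
\end{proof}

\subsection{Analysis of Phases II and III}\label{sec:II}

Fix an element of $\mathcal D$ for which the procedure reaches a last step without aborting. Reveal the noise vectors, which leaves an ordinary exploration. Put
\[
\sigma_*=E_{s_*}b^{L_2},\qquad N=H-s_*-1.
\]
Then $L\le N\le2L$ and $\sigma_*\lambda^N\ge b^{L_2/4}$.

A \emph{test} consists of a check and a point $z'$ in a fixed $e^{-L^2}$-net of $\{|z|\le3\}$. To perform it, continue the exploration as in Proposition~\ref{prop:run}, for the family $\hat x$ at $z'$. Call the test \emph{unlucky} if $\hat v(z')$ has distance at least $\sigma_*$ from the right span at the start of the test, and the event $\mathcal A$ of that proposition fails.

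Given the past, a test is unlucky with probability at most $e^{-cn}$, and there are $e^{o(n)}$ tests. The probability that some sequence of $J$ successive tests is entirely unlucky is therefore at most $e^{-cnJ/2}$. Take $J=\lceil CkL\rceil$ with $C$ large. By a union bound, with probability tending to one, no element of $\mathcal D$ admits such a sequence. This event involves neither $t$ nor $v^0$. We work on it and on the event of Lemma~\ref{lem:rank}.

\begin{lemma}\label{lem:variety}
Let $\xi_0\in\cG_t$. There is a real polynomial $p$ of degree at most three, with a coefficient equal to one, such that $|p(z)|\le Cb^{-L_2}$ whenever $|z|\le3$ and $z$ corresponds to a point of $\cG_t\setminus\cG_{t+1}$.
\end{lemma}

\begin{proof}
Use the element of $\mathcal D$ from Lemma~\ref{lem:stops}. Perform a maximal sequence of unlucky tests, and let $Q'$ be the final right span. Then
\[
\dim Q'-\dim Q\le CJkL^2=O(L^{11})=o(k_1).
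\]
We claim that a point $z$ of $\cG_t$ with $|z|\le3$ and $\dist(\hat v(z),Q')\ge2\sigma_*$ belongs to $\cG_{t+1}$.

Let $z'$ be the nearest net point, so that $\dist(\hat v(z'),Q')\ge\sigma_*$. By maximality, no further test at $z'$ is unlucky. By \eqref{eq:approx} and Lemma~\ref{lem:compare}, the run from $\hat x(z')$ stays within $b^{-L_2/4}$ of the true trajectory up to time $H$. It is therefore $2\eps_0$-typical before time $H$, and it passes all checks.

For $L\le s\le H$, its derivatives of order $j\le3$ have errors $\lesssim b^{-L_2/2}b^{j(s-L)}$. For $s<H$, \eqref{eq:expand} gives $\|\partial x^s(z)\zeta\|\gtrsim b^{s-L}|\zeta|$. We now verify that $z$ is good at time $H$.
\begin{itemize}
\item Condition (G1) follows from (C1).
\item Apply (C2) to all coordinate vectors and all blocks, and use \eqref{eq:smooth} for the first block. The Jacobian of the run over the last $L_1$ steps has norm at most
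\[
C\sqrt n\,b^{(1+\iota/2)L_1}=o(\Lambda^{L_1}).
\]
The true Jacobian differs from it by at most $C^{L_1}n^Cb^{-L_2/4}=o(1)$. This gives (G2).
\item At times $H-\ell,\ldots,H$, the error in each tangent vector is $o(\|\partial x^{H-\ell}\zeta\|)$. So (C3), together with (G3) at time $H-\ell$, gives (G3) at time $H$.
\item Suppose (G4) fails, and scale the tensors so that $\|\gamma_H\|_H=1$. Then $\|\gamma_s\|_s\le Ce^{\sqrt L}$, and hence $|\gamma_s|\lesssim b^{-3(s-L)}=o(1)$. Passing to the run and to the nearest net tensors changes $\sum_s\partial^3w^s[\gamma_s]$ and $\|\gamma_H\|_H$ by $o(1)$. This contradicts (C4), whose hypotheses follow from (C1) and from (G3) at time $H-1$.
\end{itemize}
This proves the claim.

By Lemma~\ref{lem:rank}, there is a unit vector $q\perp Q'$ such that $\ip{q,\hat v(z)}$ has a coefficient of size at least $c\sigma_*b^{L_2}$. Dividing by this coefficient gives $p$.
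\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:main}}

We return to the original time index. We use the Brudnyi--Ganzburg inequality \cite{BG73}: if $K\subset\R^k$ is a convex body, $U\subset K$ is measurable and $p$ has degree at most three, then
\[
\sup_K|p|\le(4k|K|/|U|)^3\sup_U|p|.
\]

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Let $\mathcal U=\cG_t\setminus\cG_{t+1}$, and let $\varphi$ be the density of $\xi$. For $\xi\in\mathcal U$, define the ellipsoid
\[
\cE(\xi)=\{\xi_1:\|\partial x^{t_0}(\xi)(\xi_1-\xi)\|<b^{-L}\}.
\]
By Fubini's theorem,
\begin{equation}\label{eq:fubini}
\P_\xi(\mathcal U)=\int\Big[\int_{\mathcal U}\frac{\mathbf 1\{\xi_1\in\cE(\xi)\}}{|\cE(\xi)|}\,\varphi(\xi)\,d\xi\Big]d\xi_1.
\end{equation}
Fix $\xi_1$ for which the inner integral is nonzero. Choose $\xi_0\in\mathcal U$ with $\xi_1\in\cE(\xi_0)$, and use local coordinates at $(\xi_0,t_0)$. The point $\xi_1$ has a coordinate $z_1$ with $|z_1|<1$.

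Suppose $\xi\in\mathcal U$ and $\xi_1\in\cE(\xi)$. By Lemma~\ref{lem:geom} centered at $\xi$, with $j=2$, the norms $\|\partial x^{t_0}(\xi)\,\cdot\|$ and $\|\partial x^{t_0}(\xi_1)\,\cdot\|$ agree up to a factor $1+o(1/k)$. This applies to $\xi_0$ as well. Hence $\xi$ lies in $K=\{|z-z_1|\le1+1/k\}$, and $|\cE(\xi)|\ge c|K|$. Also $\varphi(\xi)\le2\varphi(\xi_1)$, since $\cE(\xi)$ is exponentially small by \eqref{eq:expand}. The inner integral is thus at most $C\varphi(\xi_1)|\mathcal U\cap K|/|K|$.

The polynomial of Lemma~\ref{lem:variety} satisfies $\sup_K|p|\ge c$. Indeed, extrapolation along lines through $z_1$ bounds $|p|$ on the unit ball by $C\sup_K|p|$. Each coefficient is then bounded by restricting $p$ to three variables. The Brudnyi--Ganzburg inequality now gives $|\mathcal U\cap K|/|K|\le Ckb^{-L_2/3}$. Substituting in \eqref{eq:fubini} yields $\P_\xi(\mathcal U)\le b^{-L_2/4}$.
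\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:base}]
Condition on $v^0$. With probability tending to one, $|\xi|\le n^{1/4}$, $\|v^0\|=1+o(1)$ and $\ip{v^0,\theta^\star}=o(1)$. Start from the exploration that has queried only $\theta^\star$.

For a unit tangent vector in the chosen subspace, $v^0$ and $\dot v^0$ are nearly orthonormal. So $u^0$ and $\dot u^0$ are close to independent standard Gaussian vectors. The computation in Appendix~\ref{app:stable} then applies from time $0$, with $\bar x=\bar e=0$ and $\tau=\tau'=1$. For any fixed number of steps, it shows that $x^j$ is typical and that
\[
\|e^j\|\approx\sqrt2\,b^j\quad(j\ge1),\qquad S(e^j)\approx8a_0b^j\quad(j\ge0).
\]
A union bound over a net of tangent vectors gives goodness up to time $\ell+\ell'$.

For $\ell+\ell'<N\le3L$, use the proof of Proposition~\ref{prop:run} with the alternative $\sigma\ge1-\eps_0$ in Lemma~\ref{lem:growth}. Check (C2) is needed only for $N\ge L_1$, and (C4) only for $N\ge L$. A union bound covers all $N$ and all checks. Goodness follows by induction on $N$, by the four verifications in Lemma~\ref{lem:variety}. Here the run is the true trajectory, so the only errors come from the nets, and they are at most $e^{CL-L^2}$.
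\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $T=\lceil\exp(n^{1/21})\rceil$. By Propositions~\ref{prop:base} and~\ref{prop:step},
\[
\P(\xi\notin\cG_T)\le o(1)+Tb^{-L/4000}\to0.
\]
On $\cG_T$, condition (G1) gives the first two conclusions. By (G2), \eqref{eq:smooth} and \eqref{eq:expand},
\[
c\lambda^t\le\|\partial x^t/\partial v^0\|_{\rm op}\le C^{L_1}\Lambda^t.
\]
Since $\iota\log b<\eps/2$, this gives the third conclusion.
\end{proof}

\appendix

\section{Proofs for Section~\ref{sec:cond}}\label{app:A}

We write $A\approx B$ if, w.o.p., the difference is smaller than any prescribed constant. Expectations are over the new Gaussian vectors only.

We repeatedly use the following estimate. Let $g,g'$ be independent standard Gaussian vectors. Let the $i$th coordinates of $\psi,\psi'$ be given functions of $(g_i,g'_i)$, bounded by $C(1+|g_i|+|g'_i|)$. Let $\mathcal S$ be a given subspace of dimension $o(n)$. Then
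\begin{equation}\label{eq:conc}
\ip{\psi,\psi'}\approx\E\ip{\psi,\psi'},\qquad P_{\mathcal S}(\psi-\E\psi)\approx0.
\end{equation}
The first statement is Bernstein's inequality. The second follows from the sub-Gaussian tail bound and a $1/2$-net of the unit sphere of $\mathcal S$.

\subsection{Proof of Lemma~\ref{lem:linear}}

Condition on $\eta$, and assume that its empirical law and fourth moment converge to those of $G$. First fix $\ell_0$ admissible pairs $(D_j,c_j)$, and let $\mathsf P$ be the product of the maps.

Run $\lceil\log^2n\rceil$ steps of the power method for $\mathsf P^*\mathsf P$ from an independent Gaussian vector. With probability tending to one, this gives a unit vector $x$ with $\|\mathsf Px\|\ge\|\mathsf P\|/2$. Then compute $\mathsf Px$. The whole exploration has $O(\log^2n)$ queries.

Let $q_i\perp\theta^\star$ and $r_i$ be its orthonormal query directions, and let $g_i,f_i$ be the vectors in \eqref{eq:query}. Define $\mathsf Gq_i=g_i$ and $\mathsf Fr_i=f_i$, and extend both maps by zero. The inner product of $g_i$ or $f_i$ with an earlier query direction is $\N(0,1/d)$. Thus \eqref{eq:query} gives, uniformly over unit vectors $v\in Q$ and $w\in R$,
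\[
Xv=\ip{\theta^\star,v}\eta+\mathsf Gv+\mathsf F^*v+o(1),\qquad X^\top w=\ip{\eta,w}\theta^\star+\mathsf Fw+\mathsf G^*w+o(1).
\]
View $D_j$ as a diagonal matrix. Up to errors $o(1)$, the map $\mathsf F$ is an isometry on $R$ and $\mathsf F^*\theta^\star=0$. Likewise, for $i=0,1,2$, we have $\mathsf G^*D_j^i\eta=0$, and $\mathsf G^*D_j^i\mathsf G=\ip{D_j^i}I$ on the span of the $q$'s.

Let $(v_j,w_{j-1})$ be the states met in computing $\mathsf Px$. Put
\[
\rho_j=\ip{\theta^\star,v_j},\qquad p_j=v_j-\rho_j\theta^\star,\qquad\Delta_j=\mathsf F^*p_j-w_{j-1}.
\]
Up to errors $o(1)$, substitution gives
\begin{align*}
w_j&=D_j(\rho_j\eta+\mathsf Gp_j+\Delta_j),&
p_{j+1}&=\mathsf Fw_j+\mathsf G^*D_j\Delta_j+(\ip{D_j}-c_j)p_j,\\
\rho_{j+1}&=(\ip{\eta,D_j\eta}-c_j)\rho_j+\ip{\eta,D_j\Delta_j},&
\Delta_{j+1}&=\mathsf F^*\big(\mathsf G^*D_j\Delta_j+(\ip{D_j}-c_j)p_j\big).
\end{align*}
Therefore, up to errors $C\eps_*(\|\Delta_j\|+|\rho_j|+\|p_j\|)+o(1)$,
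\[
\|\Delta_{j+1}\|\le\sqrt{\pi_1}\|\Delta_j\|,\qquad|\rho_{j+1}|\le|\chi||\rho_j|+C\|\Delta_j\|,\qquad\|p_{j+1}\|\le\sqrt{\pi_1}\|p_j\|+C(|\rho_j|+\|\Delta_j\|).
\]
This system is triangular, with diagonal entries below one. Also $\|w_{j-1}\|\le\|p_j\|+\|\Delta_j\|+o(1)$. So for $\ell_0$ large and $\eps_*$ small, $\|\mathsf P\|\le1/4$ with probability tending to one, uniformly in the fixed pairs.

On $\{\|X\|_{\rm op}\le2+\sqrt\delta\}$, the norm $\|\mathsf P\|$ is $C$-Lipschitz in the Euclidean norm of the entries of $X$. By Gaussian concentration, it exceeds $3/8$ on this set with probability at most $e^{-cn}$. The constant $c$ does not depend on $\eps_*$.

Finally, choose $\vartheta>0$ such that changing every $c_j$ and every entry of every $D_j$ by at most $\vartheta$ changes $\|\mathsf P\|$ by at most $1/8$. Round $D_j-\kappa$ and $c_j-\ip\kappa$ toward zero to multiples of $\vartheta$. This preserves admissibility, and at most $d\eps_*^2/\vartheta^2$ entries of $D_j-\kappa$ remain nonzero. If $\eps_*$ is small, there are at most $e^{cn/2}$ rounded sequences. A union bound completes the proof.\qed

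\subsection{Proof of Lemma~\ref{lem:growth}}

Let $Q_t,R_t$ be the spans at the start of step $t$. Put $\sigma_t=\dist(v^t,Q_t)$ and $\tau_t=\dist(w^t,R_t)$. Fix a small $\eps'>0$. The space $Q_{t+1}$ is known before $w^t$ is queried, so \eqref{eq:query} and \eqref{eq:conc} give $\sigma_{t+1}\ge(1-\eps')\tau_t$ w.o.p.

Next, $u^t=m+\sigma_tP_{R_t}^\perp g$ with $m$ known. Removing the projection changes $h(u^t)$ by at most $C\sigma_t\|P_{R_t}g\|$. Apply \eqref{eq:conc} to $\psi=(h(m+\sigma_tg)-h(m))/\sigma_t$, with $\mathcal S=R_t+\spa(\E h(m+\sigma_tg))$. This gives, w.o.p.,
\begin{equation}\label{eq:var}
\frac{\dist(h(u^t),R_t)^2}{\sigma_t^2}\ge\frac1d\sum_i\frac{\Var h(m_i+\sigma_tZ,y_i)}{\sigma_t^2}-\frac{\eps'}4.
\end{equation}
The summand is a bounded continuous function of $(m_i,\eta_i,\sigma_t)$, with value $h'(m_i,y_i)^2$ at $\sigma_t=0$.

Let $\mu$ be the empirical law of $(m_i,\eta_i)$. Apply Hoeffding's inequality to finitely many bounded Lipschitz functions. It shows that the empirical law of $(u_i^t,\eta_i)$ is w.o.p.\ weakly close to $\mu*(\N(0,\sigma_t^2)\otimes\delta_0)$.

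Suppose such convolutions converge to $\N(0,I_2)$ and $\sigma_t^2\to x$. Characteristic functions show that $x\le1$ and $\mu\to\N(0,1-x)\otimes\N(0,1)$. By the Hermite expansion, the sum in \eqref{eq:var} then tends to $U(x)/x$, where
\[
U(x)=1-\sum_j\pi_j(1-x)^j.
\]
At $x=0$, the limit is $U'(0)=\cB$. Typicality also makes $\|h(u^t)\|$ close to one. By compactness, if $\eps_0$ is small and $x^t$ is $2\eps_0$-typical, then w.o.p.
\[
\tau_t^2\ge(1-\eps')\,U(\sigma_t^2\wedge1).
\]

The function $U$ is increasing, $U(x)>x$ on $(0,1)$, and $U'(0)>\lambda^2$. Put $x_1=1-\eps_1^2/10$. For small $\eps'$, the function $(1-\eps')^3U(x)$ is at least $\lambda^2x$ near zero, and at least $(1+c)x$ on $(0,x_1]$. Hence $\tau_{t-1}^2\ge x_1$ under either condition in the lemma.

In \eqref{eq:split}, we then have $\|\bar w\|^2\le\eps_1^2/10$ and $\|\bar v\|^2\approx\|v^t\|^2-\tau_{t-1}^2$. Typicality gives $\|\bar x\|\le\eps_1$. A union bound covers the at most $3L$ steps.\qed

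\subsection{Proof of Lemma~\ref{lem:stable}}\label{app:stable}

Split the tangent vector in the same way as \eqref{eq:split}:
\begin{equation}\label{eq:split2}
e^t=\bar e+\beta(s,r)+\tau'(s',r').
\end{equation}
Here $\bar e$ is known, $\tau'\ge0$, $r'$ is a unit vector orthogonal to $R$ and $r$, and $s'=P_Q^\perp X^\top r'$. The normalization in \eqref{eq:amp} gives $\dot w^{t-1}\perp w^{t-1}$. Hence $|\beta|\le2\eps_1\|e^t\|$.

After the left queries $r,r'$, query the first components of $\bar x$ and $\bar e$ on the right. Let $Q_0$ be the resulting right span. The vector $m=X\bar v-\bar w$ and its analogue $\dot m$ for $\bar e$ are now known. Then query $s$ and $s'$, and let $g,g'$ be the Gaussian vectors so obtained.

By \eqref{eq:conc}, the vectors $s,s'$ are nearly orthonormal. They are also nearly orthogonal to $Q_0$ and to all earlier left answers. Hence $P_RXs\approx r$ and $P_RXs'\approx r'$, so that
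\begin{equation}\label{eq:u}
u\approx m+\tau g,\qquad\dot u\approx\dot m+\beta g+\tau'g'.
\end{equation}
The spaces $XQ_0$ and $R$ are known before $g,g'$. For a centered vector $\psi$ as in \eqref{eq:conc}, we therefore have
\begin{equation}\label{eq:ons}
P_QX^\top\psi\approx\ip{g,\psi}s+\ip{g',\psi}s'.
\end{equation}
Below, the subscript $+$ refers to the splitting at the next time.

\medskip\noindent\textbf{Proof of (a).} Omit the tangent vector. Put $a=(\E\|h(m+\tau g)\|^2)^{-1/2}=1+O(\|\bar x\|)+o(1)$. Since $h$ is odd,
\[
a\,\E h(m+\tau g)=D\circ m,\qquad D_i=a\int_0^1\E h'(\vartheta m_i+\tau Z,y_i)\,d\vartheta.
\]
Thus $w^t\approx D\circ m+\psi$, with $\psi$ centered. Query $D\circ m$ on the left before $w^t$. Then $\bar w_+\approx D\circ m$.

Gaussian integration by parts gives $\ip{g,\psi}\approx\tau c_t$. By \eqref{eq:ons},
\[
\bar v_+\approx X^\top(D\circ m)+\tau c_ts-c_t(\bar v+\tau s).
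\]
So $\bar x_+\approx\mathsf L_{D,c_t}\bar x$, with an error that is arbitrarily small independently of $\eps_1$.

Up to such an error, $\|D-\kappa\|+|c_t-\ip\kappa|\le C\|\bar x\|$. If $\eps_1$ is small, induction and Lemma~\ref{lem:linear} show that the maps stay admissible. After $j$ steps, $\|\bar x\|\le C2^{-j/\ell_0}\eps_1$, up to an arbitrarily small error.

Take $j=\ell'$ large. By \eqref{eq:split} and \eqref{eq:u}, $v$ is then close to $s\perp\theta^\star$, and $u$ is close to $g$. The empirical law of $(g_i,\eta_i)$ is w.o.p.\ close to $\N(0,I_2)$, weakly and in second moment. This proves typicality.

\medskip\noindent\textbf{Proof of (b).} Normalize $\|e^t\|=1$. In this part, $\approx$ also allows errors that vanish when a truncation level $A$ is taken large and then $\eps_1$ is taken small. In this sense $u\approx g$, $w^t\approx h(g)$ and $c_t\approx\ip\kappa$.

Let $I=\{i:|\dot m_i|>A\}$, so that $|I|\le Cn/A^2$. Put $D_i=h'(u_i,y_i)$ on $I$, and $D_i=\kappa_i$ elsewhere. Then $(D,c_t)$ is admissible, and
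\[
h'(u)\circ\dot u\approx D\circ\dot m+\psi,\qquad\psi=(h'(g)-\kappa)\circ\dot m\,\mathbf 1_{I^c}+\tau'h'(g)\circ g'.
\]
To replace $h'(u)$ by $h'(g)$ here, we used that $\dot m$ is bounded off $I$ and that $g'$ has little mass on its large entries.

The vectors $h(g)$ and $\psi$ have little mass on the known set $I$. The functions $h$, $hh'$ and $h''$ are odd. Hence \eqref{eq:conc} gives
\[
\ip{h(g),D\circ\dot m}\approx\ip{h(g),\psi}\approx\ip{h''(u),\dot u}\approx0.
\]
The derivatives of $\|h(u)\|$ and $c_t$ are therefore negligible, and $\dot w^t\approx D\circ\dot m+\psi$.

Query $D\circ\dot m$ on the left before $w^t$. The new left span lies in $\R^I\oplus\mathcal S$, where $\mathcal S\subset\R^{I^c}$ has dimension $o(n)$ and was known before $g,g'$. So $h(g)$ and $\psi$ are nearly orthogonal to it. Moreover, $\ip{g,\psi}\approx0$ and $\ip{g',\psi}\approx\tau'c_t$. Applying \eqref{eq:ons} as in part (a), we obtain
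\[
\bar x_+\approx0,\qquad\bar e_+\approx\mathsf L_{D,c_t}\bar e,\qquad(\tau'_+)^2\approx\|\psi\|^2\approx\cB(\tau')^2+\omega,
\]
where $\omega=\frac1d\sum_{i\notin I}\nu_i\dot m_i^2\le C\|\bar e\|^2$. These relations hold to any accuracy for $\ell$ consecutive steps, if the tolerances are chosen backward from the last step. Index these steps by $j=0,\ldots,\ell$.

Lemma~\ref{lem:linear} gives $\|\bar e_j\|\le C2^{-j/\ell_0}$. Hence $\tau'_\ell\le Cb^\ell$, with $C$ independent of $\ell$. Since $\|e^{t+\ell}\|^2\approx\|\bar e_\ell\|^2+2(\tau'_\ell)^2$, the upper bound follows for large $\ell$.

By \eqref{eq:u}, $S(e)\approx\frac1d\sum_i\nu_i\E|\dot m_i+\tau'Z|$. At the first step, this is at most $C(\tau'_0+\sqrt{\omega_0}+1/A)$. So $e^t\in\cC(a_0/2)$ implies $\tau'_1\ge c$, and then $\tau'_\ell\ge cb^\ell$, with $c$ independent of $\ell$. For large $\ell$, we get
\[
2\lambda^\ell\le\|e^{t+\ell}\|\le2\tau'_\ell.
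\]
At the last step, $\E|\dot m_i+\tau'Z|\ge\tau'\E|Z|$ gives $S(e^{t+\ell})\ge7a_0\tau'_\ell\ge2a_0\|e^{t+\ell}\|$.\qed

\subsection{Proof of Lemma~\ref{lem:cubic}}

Here $\approx$ also allows errors that vanish with $\eps_1$.

\medskip\noindent\textbf{The tangent plane has innovation.} Let $q$ and $g$ be the new direction and the Gaussian vector of the query $v^t$. As in \eqref{eq:u}, freshness gives $q\approx s$ and $u^t\approx g$.

Let $e=\partial x^t\zeta$ have norm one. In \eqref{eq:split2}, $\beta\approx0$, and the remaining part of $\dot v$ lies in a subspace of dimension $O(k)$ that is independent of $s$. So $\ip{\dot v,q}\approx0$, uniformly in $\zeta$. Therefore
\[
\dot u\approx\dot u^\circ:=XP_{\spa(q)}^\perp\dot v-\dot w_-,
\]
and $\dot u^\circ$ is conditionally independent of $g$.

Put $\psi=(h'(g)-\kappa)\circ\operatorname{sign}(\dot u^\circ)$, which is bounded and centered. By \eqref{eq:conc} and parity, $\psi$ and $w^t\approx h(g)$ are nearly orthogonal to each other and to $R_t$. Also,
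\[
\ip{\psi,\dot w^t}\approx\frac1d\sum_i(h'(g_i)-\kappa_i)\,h'(g_i)\,|\dot u_i^\circ|\approx S(e)\ge a_0/2.
\]
Take a union bound over a constant-mesh net of the unit sphere in the range of $\partial x^t$. This gives
\[
\dist\big(\partial w^t\zeta,\,R_t+\spa(w^t)\big)\ge c\|\partial x^t\zeta\|\qquad\text{for all }\zeta.
\]

The left answers to these $k$ new directions contain a Gaussian matrix independent of $v^{t+1}$. By \eqref{eq:query} and \eqref{eq:smooth}, w.o.p.
\[
\dist\big(\partial v^{t+1}\zeta,\,Q_{t+1}+\spa(v^{t+1})\big)\ge c\|\partial x^{t+1}\zeta\|\qquad\text{for all }\zeta.
\]
Write the component of $\partial v^{t+1}\zeta$ orthogonal to this space as $\sum_{j\le k}(\Gamma\zeta)_jq_j$, with $q_j$ orthonormal. Then $|\Gamma^{\otimes3}\gamma|\ge c\|\gamma\|_{t+1}$.

\medskip\noindent\textbf{The third derivative has innovation.} Let $\mathsf G\in\R^{n\times k}$ be the Gaussian matrix of the queries $q_1,\ldots,q_k$, with rows $\mathsf G_i$. Condition on the past, including $u^{t+1}$, and on the restriction of $X$ to the orthogonal complement of the $q_j$. This leaves $\mathsf G$ standard Gaussian. Each derivative of $u^{t+1}$ listed in \eqref{eq:carry} is now a fixed vector plus a fixed linear combination of the columns of $\mathsf G-P_R\mathsf G$.

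We treat three objects as parameters: the matrix $P_R\mathsf G$, the $2k+1$ corresponding derivatives of $1/\|h(u^{t+1})\|$, and the vector $w_R=P_R\partial^3w^{t+1}[\gamma]$. They have $O(kn^{2/3})$ coordinates. Under the hypotheses of the lemma, \eqref{eq:smooth} bounds them and all the derivatives involved by $e^{CL}$. An $e^{-L^2}$-net of their values has $\exp(O(kn^{2/3}L^2))=e^{o(n)}$ elements.

Fix the parameters at a net point. By the chain rule, the $i$th coordinate of $\partial^3w^{t+1}[\gamma]-w_R$ becomes a polynomial $p_i(\mathsf G_i)$ of degree at most three. Its cubic part is
\[
\frac{h'''(u_i^{t+1},y_i)}{\|h(u^{t+1})\|}\,(\Gamma^{\otimes3}\gamma)[\mathsf G_i,\mathsf G_i,\mathsf G_i].
\]
Since $h$ is odd and nonlinear, $h'''$ is not identically zero. By typicality, $|h'''(u_i^{t+1},y_i)|\ge c$ for at least $cn$ indices. For these indices, projection on the third Hermite component gives $(\E p_i^2)^{1/2}\ge c\|\gamma\|_{t+1}$.

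The Carbery--Wright inequality \cite{CW01} states that a polynomial $p$ of degree at most three in independent standard Gaussians satisfies
\[
\P\big(|p|\le x(\E p^2)^{1/2}\big)\le Cx^{1/3},
\]
with $C$ universal. The rows of $\mathsf G$ are independent. Except with probability $e^{-cn}$, a positive fraction of the $|p_i|$ therefore exceed $c\|\gamma\|_{t+1}$. Take a union bound over the net. The rounding error is below $e^{-L}$.\qed

\subsection{Proof of Proposition~\ref{prop:run}}

Carry no derivative for (C1), one tangent vector for (C2) or (C3), and the vectors \eqref{eq:carry} for each $\gamma_s$ in (C4). This takes $O(kL^2)$ queries. By Lemma~\ref{lem:growth}, the state is $\eps_1$-fresh at any prescribed time in $[N-L_1,N-1]$.

For (C1), apply Lemma~\ref{lem:stable}(a) at time $N-\ell'$. For (C2) and (C3), apply Lemma~\ref{lem:stable}(b) at the time named in the check. For (C4), apply Lemma~\ref{lem:cubic} at time $N-1$, and note that $\partial^3w^s[\gamma_s]\in R$ for all $s<N$.\qed

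\section{Proofs for Section~\ref{sec:proof}}\label{app:B}

Both lemmas use one perturbation estimate. Let $(x^s)$ be the trajectory of a point of $\cG_t$, and suppose that $\|A_s-D\Phi(x^s)\|\le e^{-\sqrt L}$ for $s\le t$. By (G2) and \eqref{eq:smooth}, a product of $L_1$ consecutive matrices $A_s$ has norm at most $\Lambda^{L_1}/2+o(1)\le\Lambda^{L_1}$. Hence a recursion $e^{s+1}=A_se^s+f_s$ satisfies
\begin{equation}\label{eq:duhamel}
\|e^s\|\le e^{C\log^2n}\Big(\Lambda^{s-s_1}\|e^{s_1}\|+\sum_{s_1\le r<s}\Lambda^{s-r}\|f_r\|\Big),\qquad s_1\le s\le t+1.
\end{equation}
By the chain rule, $\partial^jx^s$ satisfies such a recursion. Its source is a sum of terms $D^i\Phi[\partial^{j_1}x^s,\ldots,\partial^{j_i}x^s]$, with $i\ge2$ and $j_1+\cdots+j_i=j$.

\begin{proof}[Proof of Lemma~\ref{lem:geom}]
By \eqref{eq:expand} and \eqref{eq:duhamel}, $\|\partial x^s(0)\|\le C_n\alpha_s$, where $C_n=e^{C\log^2n}$. We prove by induction that $\|\partial x^s(z)\|\le2C_n\alpha_s$ for all $|z|\le3$, in the stated range of $s$. Throughout this range, $\alpha_s\le b^{-L/4}$.

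Suppose the bound holds before time $s$. Then the trajectory of $z$ is exponentially close to that of $0$ at those times, so \eqref{eq:duhamel} applies to it. At time $0$, the derivatives of order two and higher vanish. Since $\alpha_{r+1}\ge\lambda\alpha_r$ and $\lambda^2>\Lambda$,
\[
\|\partial^2x^s(z)\|\le e^{C'\log^2n}\sum_{r<s}\Lambda^{s-r}\alpha_r^2\le e^{C''\log^2n}\alpha_s^2=o(\alpha_s).
\]
Integrating from $0$ to $z$ closes the induction. The same sum with $\alpha_r^j$ treats $j=3$ and then $j=4$.

If $z$ is itself a point of $\cG_t$, apply \eqref{eq:duhamel} along its own trajectory from time $t_0$, successively for $j=1,\ldots,4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Put $\beta_s=\max\{1,b^{s-L}\}$. By Lemma~\ref{lem:geom}, $\|\partial^jx^s(z)\|\lesssim\beta_s^j$ for $s\le H$.

The error at order zero satisfies the recursion in \eqref{eq:duhamel}, where $A_s$ is the average of $D\Phi$ over the segment between the two states. By induction on $s$, this error is $\lesssim E_s\le b^{-L_2/2}$. For small $\iota$, this keeps $A_s$ within $e^{-\sqrt L}$ of $D\Phi(x^s)$, as the induction requires.

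Now induct on $j$. Subtract the two recursions at order $j$, and let $A_s$ be the Jacobian at the approximate state. Apart from the newly added error, every source term is a product of derivatives and at least one error of lower order. The source at time $r$ is therefore $\lesssim E_r\beta_r^j$. By \eqref{eq:duhamel}, the error at time $s$ is
\[
\lesssim\sum_{s_1\le r\le s}\Lambda^{s-r}E_r\beta_r^j\lesssim E_s\beta_s^j.\qedhere
\]
\end{proof}

\end{document}
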